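\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\la}{\lambda}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\title{A direct proof of the linearization theorem for\\ rational matrices in general representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a rational matrix $R(\la)=D(\la)+C(\la)A(\la)^{-1}B(\la)$, where $A$, $B$, $C$ and $D$ are polynomial matrices over an algebraically closed field and $A$ is nonsingular. P\'erez and Quintana built a pencil from block minimal basis linearizations of $A$ and $D$, and proved that it linearizes $R$ in any set where the realization is minimal. Their proof compares elementary divisors by means of Rosenbrock's theorem and a spectral characterization of linearizations. We give a direct proof that needs none of this. A right inverse of one submatrix of the pencil, obtained from B\'ezout's identity, supplies both transformations required by the definition. For strong block minimal basis pencils, and under the same rank conditions as in the original work, we also obtain short proofs of the results at infinity and of the recovery of minimal bases and minimal indices.
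\end{abstract}

\section{Introduction}

A rational matrix $R(\la)$ has quotients of polynomials in $\la$ as its entries. Its eigenvalues are the points, other than poles, at which its rank drops. A standard way to compute them is to replace $R(\la)$ by a linearization, which is a pencil with the same poles and zeros in a precise sense \cite{strong,local,SuBai}.

The constructions in \cite{strong,SuBai} start from the polynomial part of $R(\la)$ and a state-space realization of the remainder. P\'erez and Quintana \cite{PQ} start instead from any realization
\begin{equation}\label{eq:R}
R(\la)=D(\la)+C(\la)A(\la)^{-1}B(\la)
\end{equation}
with polynomial blocks and $A(\la)$ nonsingular. They assemble a pencil $\cL(\la)$ from block minimal basis linearizations of $A(\la)$ and $D(\la)$. Their main theorem \cite[Theorem 3.4]{PQ} says that $\cL(\la)$ is a linearization of $R(\la)$ in any set $\Omega$ in which \eqref{eq:R} is minimal. The essential assertion is that the transfer function matrix $\wh R(\la)$ of the pencil can be turned into $\diag(R(\la),I)$ by transformations that are regular in $\Omega$.

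The proof in \cite{PQ} reaches this assertion indirectly. It embeds the minimal bases in unimodular matrices \cite[Theorem 2.10]{BKL} and reduces $\cL(\la)$ to a system matrix of $R(\la)$. It then identifies the pole and zero elementary divisors through a local form of Rosenbrock's theorem \cite{local,Rosen70}. Finally, the spectral characterization of linearizations in \cite{local}, which rests on the Smith--McMillan form, converts this information back into an equivalence. The closest later result that we know is the theorem of Dopico, Marcaida, Quintana and Van Dooren on block full rank linearizations \cite[Theorem 3.2]{BFR}. It covers a wider family of pencils, and its proof goes through the same three stages. In \cite{view}, those authors give short proofs for pencils in which a suitable unimodular submatrix can be located, and they point out that this is not always possible.

The aim of this paper is to write the equivalence down directly. We delete one block row of $\cL(\la)$ and observe that the remaining matrix $G(\la)$ has full row rank in $\Omega$. By B\'ezout's identity, $G(\la)$ has a right inverse without poles in $\Omega$. Both transformations are read off from the last block column of this inverse. No unimodular embedding, canonical form or elementary divisor appears, and neither Rosenbrock's theorem nor the spectral characterization is used. The proof consists of Lemmas \ref{lem:bezout} and \ref{lem:ranks} and the identity \eqref{eq:key}.

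The matrix $G(\la)$ and the first block column of $\cL(\la)$ also control the minimal bases. When the block minimal basis pencils are strong, and the relevant rank condition holds at all finite points and at infinity, this replaces each of the two appendices of \cite{PQ} by a paragraph.

The construction and the theorems reproved here are due to P\'erez and Quintana, and several of our ingredients are also known. The first block column of \eqref{eq:equiv} is the right-sided factorization in \cite[Theorem 6.1]{PQ}. Evaluating a Schur complement through a null space relation is a device used in \cite{PQ,view}. B\'ezout identities for coprime matrices are a classical tool of system theory \cite{Kailath80,Rosen70}, and we pass to infinity as in \cite[Theorem 3.10]{BFR}. Comparisons of degrees of null vectors occur in \cite{onminimal,DDM,forney,VVK79} and in \cite[Lemma 6.5]{PQ}. Our contribution is the use of $G(\la)$ and its right inverse. Numbered results of \cite{BFR,PQ} are quoted from the arXiv versions.

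Section \ref{sec:prelim} fixes the notation and describes the pencil. The main theorem is proved in Section \ref{sec:local} and carried to infinity in Section \ref{sec:infinity}. Section \ref{sec:example} illustrates the key step, Section \ref{sec:recovery} deals with eigenvectors, minimal bases and minimal indices, and Section \ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

The field $\F$ is algebraically closed and, as in \cite{local}, $\Omega$ is a nonempty subset of $\F$. We usually omit the variable $\la$, and we allow empty blocks. A pencil is a polynomial matrix of degree at most $1$.

\subsection{Polynomial and rational matrices}

A rational matrix is \emph{defined in} $\Omega$ if none of its entries has a pole there. It is \emph{regular in} $\Omega$ if, in addition, its value at each point of $\Omega$ is invertible. By Cramer's rule, its inverse is then regular in $\Omega$ too. A polynomial matrix has \emph{full row (column) rank in} $\Omega$ if its value at each point of $\Omega$ has full row (column) rank.

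A \emph{polynomial system matrix} and its \emph{transfer function matrix} have the form
\[
S=\begin{bmatrix}S_{11}&S_{12}\\-S_{21}&S_{22}\end{bmatrix},
\qquad T=S_{22}+S_{21}S_{11}^{-1}S_{12},
\]
where the blocks are polynomial and the \emph{state matrix} $S_{11}$ is nonsingular. Eliminating $y$ shows that
\begin{equation}\label{eq:schur}
S\begin{bmatrix}y\\x\end{bmatrix}=\begin{bmatrix}0\\r\end{bmatrix}
\quad\Longleftrightarrow\quad
y=-S_{11}^{-1}S_{12}\,x\ \text{ and }\ Tx=r.
\end{equation}
The matrix $S$ is \emph{minimal in} $\Omega$ if its first block column has full column rank in $\Omega$ and its first block row has full row rank in $\Omega$. Because $S_{11}$ is nonsingular, this is the same as saying that these two matrices have no eigenvalues in $\Omega$.

Lemma \ref{lem:bezout} is the classical matrix form of B\'ezout's identity.

\begin{lem}\label{lem:bezout}
A polynomial matrix $G$ with full row rank in $\Omega$ has a right inverse defined in $\Omega$.
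\end{lem}

\begin{proof}
Let $GE_1,\dots,GE_k$ be the maximal square submatrices of $G$, where the constant matrices $E_j$ select columns. The polynomials $\det(GE_j)$ have no common root in $\Omega$, so their greatest common divisor $g$ has no root in $\Omega$. Write $g=\sum_j a_j\det(GE_j)$ with $a_j\in\F[\la]$. Then $g^{-1}\sum_j a_jE_j\adj(GE_j)$ is the required inverse.
\end{proof}

\subsection{Minimal bases and minimal indices}

A \emph{minimal basis} of a subspace of $\F(\la)^k$ is a basis of polynomial vectors with the least possible sum of degrees. These degrees depend only on the subspace and are its \emph{minimal indices} \cite{forney}. The right and left minimal bases and indices of a rational matrix $T$ are those of its right and left nullspaces over $\F(\la)$, denoted by $\cN_r(T)$ and $\cN_\ell(T)$.

We need the elementary direction of Forney's criterion. Its only role is to translate the hypotheses of \cite{PQ} into rank conditions.

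\begin{theo}[{\cite[Main Theorem]{forney}}]\label{thm:forney}
If the rows of a polynomial matrix form a minimal basis of their span, then the matrix has full row rank in $\F$, and the leading coefficient vectors of its rows are linearly independent.
\end{theo}

We call polynomial matrices $K\in\F[\la]^{s\times(m+s)}$ and $N\in\F[\la]^{m\times(m+s)}$ a \emph{dual pair} if both have full row rank in $\F$ and $KN^T=0$. Counting dimensions gives
\begin{equation}\label{eq:kernel}
Kx=0\quad\Longleftrightarrow\quad x=N^Tv\ \text{ for some }v,
\end{equation}
both over $\F(\la)$ and after evaluation at any point of $\F$. By Theorem \ref{thm:forney}, dual minimal bases in the sense of \cite{BKL,PQ} form a dual pair.

\subsection{The pencil associated with a realization}

Definition \ref{def:pencil} describes the pencil introduced in \cite{PQ}.

\begin{deff}\label{def:pencil}
Let $R=D+CA^{-1}B\in\F(\la)^{p\times m}$, where $A$, $B$, $C$, $D$ are polynomial and $A\in\F[\la]^{n\times n}$ is nonsingular. Let $(K_A,N_A)$ and $(K_D,N_D)$ be dual pairs in which $K_A$ and $K_D$ are pencils, and let $M_A$, $M_B$, $M_C$, $M_D$ be pencils with
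\begin{equation}\label{eq:data}
M_AN_A^T=A,\qquad M_CN_A^T=C,\qquad M_BN_D^T=B,\qquad M_DN_D^T=D.
\end{equation}
The pencil associated with these data is the system matrix
\[
\cL=\left[\begin{array}{c|c}
M_A&M_B\\ K_A&0\\ \hline -M_C&M_D\\ 0&K_D
\end{array}\right],
\qquad\text{with state matrix }L_A=\begin{bmatrix}M_A\\K_A\end{bmatrix}.
\]
We write $\wh R$ for its transfer function matrix and $s$ for the number of rows of $K_D$.
\end{deff}

The square matrix $L_A$ is indeed nonsingular. If $L_Ay=0$, then $y=N_A^Tv$ by \eqref{eq:kernel}, so $Av=0$ and $y=0$. The same argument shows that $L_A(\la_0)$ is invertible whenever $A(\la_0)$ is.

In \cite{PQ}, the matrices $L_A$ and $L_D=\left[\begin{smallmatrix}M_D\\K_D\end{smallmatrix}\right]$ are block minimal basis pencils associated with $A$ and $D$. This means that the two pairs are dual minimal bases and that the first and last equations in \eqref{eq:data} hold. So Definition \ref{def:pencil} includes every pencil of \cite[Theorem 3.4]{PQ}.

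\section{Linearizations in a set $\Omega\subseteq\F$}\label{sec:local}

The property to be proved is the following.

\begin{deff}[\cite{local}]\label{def:lin}
A linear polynomial system matrix $\cL$ with transfer function matrix $\wh R\in\F(\la)^{(p+s)\times(m+s)}$ is a \emph{linearization} of $R\in\F(\la)^{p\times m}$ \emph{in} $\Omega$ if
\begin{itemize}
\item[(a)] $\cL$ is minimal in $\Omega$, and
\item[(b)] $\wh R=R_1\diag(R,I_s)R_2$ for some rational matrices $R_1$ and $R_2$ regular in $\Omega$.
\end{itemize}
\end{deff}

Let $H$ be the first block column of the pencil in Definition \ref{def:pencil}, and let $G$ be that pencil without its third block row:
\[
H=\begin{bmatrix}M_A\\K_A\\-M_C\\0\end{bmatrix},
\qquad
G=\begin{bmatrix}M_A&M_B\\K_A&0\\0&K_D\end{bmatrix}.
\]
Lemma \ref{lem:ranks} transfers the rank conditions on the realization to these two matrices.

\begin{lem}\label{lem:ranks}
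Let $\la_0\in\F$.
\begin{itemize}
\item[\rm(a)] If $\left[\begin{smallmatrix}A(\la_0)\\C(\la_0)\end{smallmatrix}\right]$ has rank $n$, then $H(\la_0)$ has full column rank.
\item[\rm(b)] If $\begin{bmatrix}A(\la_0)&B(\la_0)\end{bmatrix}$ has rank $n$, then $G(\la_0)$ has full row rank.
\end{itemize}
\end{lem}

\begin{proof}
All matrices are evaluated at $\la_0$.

(a) If $Hy=0$, then $y=N_A^Tv$ by \eqref{eq:kernel}. Hence $Av=0$ and $Cv=0$, so $v=0$.

(b) Suppose $\begin{bmatrix}a^T&b^T&c^T\end{bmatrix}G=0$. Multiplying on the right by $\diag(N_A^T,N_D^T)$ gives $a^T\begin{bmatrix}A&B\end{bmatrix}=0$, so $a=0$. What remains is $b^TK_A=0$ and $c^TK_D=0$, so $b=0$ and $c=0$.
\end{proof}

We can now prove the main theorem. Its first assertion is \cite[Theorem 3.4]{PQ}.

\begin{theo}\label{thm:main}
Let $R$, $\cL$ and $\wh R$ be as in Definition \ref{def:pencil}. If
\[
\begin{bmatrix}A\\C\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}A&B\end{bmatrix}
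\]
have no eigenvalues in $\Omega$, then $\cL$ is a linearization of $R$ in $\Omega$.

Moreover, the hypothesis on $\begin{bmatrix}A&B\end{bmatrix}$ alone yields matrices $W$ and $Y$, defined in $\Omega$, such that $V=\begin{bmatrix}N_D^T&W\end{bmatrix}$ is regular in $\Omega$ and
\begin{equation}\label{eq:equiv}
\wh R\,V=\begin{bmatrix}R&Y\\0&I_s\end{bmatrix}
=\begin{bmatrix}I_p&Y\\0&I_s\end{bmatrix}\begin{bmatrix}R&0\\0&I_s\end{bmatrix}.
\end{equation}
\end{theo}

\begin{proof}
By Lemma \ref{lem:ranks}, $H$ has full column rank and $G$ has full row rank in $\Omega$. The rows of $\cL$ that contain $L_A$ are rows of $G$, so $\cL$ is minimal in $\Omega$. From now on we use only the rank of $G$.

By Lemma \ref{lem:bezout}, $G$ has a right inverse defined in $\Omega$. Let $\left[\begin{smallmatrix}X\\W\end{smallmatrix}\right]$ be its last $s$ columns, so that
\[
M_AX+M_BW=0,\qquad K_AX=0,\qquad K_DW=I_s,
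\]
and put $Y=M_DW-M_CX$, which is also defined in $\Omega$. Together with \eqref{eq:data}, these equations give
\begin{equation}\label{eq:key}
\left[\begin{array}{c|c}
M_A&M_B\\ K_A&0\\ \hline -M_C&M_D\\ 0&K_D
\end{array}\right]
\begin{bmatrix}-N_A^TA^{-1}B&X\\[2pt] N_D^T&W\end{bmatrix}
=\left[\begin{array}{cc}0&0\\0&0\\ \hline R&Y\\0&I_s\end{array}\right].
\end{equation}
Now \eqref{eq:schur} turns \eqref{eq:key} into \eqref{eq:equiv}.

The matrix $V$ is square and defined in $\Omega$. If $N_D^Ta+Wb=0$ at a point of $\Omega$, then multiplying by $K_D$ gives $b=0$, and hence $a=0$. So $V$ is regular in $\Omega$, and Definition \ref{def:lin}(b) holds with $R_1=\left[\begin{smallmatrix}I_p&Y\\0&I_s\end{smallmatrix}\right]$ and $R_2=V^{-1}$.
\end{proof}

\begin{rem}\label{rem:why}
Any right inverse $W$ of $K_D$ makes $\wh RV$ block triangular. For an arbitrary choice, however, the corner block $Y$ may have poles in $\Omega$, and then the row operation that removes it is not allowed. Taking $W$ from a right inverse of the larger matrix $G$ is what keeps $Y$ free of poles.
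\end{rem}

\section{Linearizations at infinity}\label{sec:infinity}

For an integer $g$, put $\rev_gT(\la)=\la^gT(1/\la)$. The transfer function matrix of $\rev_1\cL$ is $\rev_1\wh R$, so the definition in \cite{local,PQ} can be stated as follows (see also \cite[Section 2]{BFR}).

\begin{deff}
The pencil $\cL$ is a \emph{linearization of $R$ at infinity of grade $g$} if $\rev_1\cL$ is a linearization of $\rev_gR$ in $\{0\}$.
\end{deff}

The pencils $L_A$ and $L_D$ are \emph{strong} block minimal basis pencils if, for $i\in\{A,D\}$, the matrices $K_i$ and $N_i$ are dual minimal bases, all rows of $K_i$ have degree $1$, and all rows of $N_i$ have the same degree $\rho_i$. Lemma \ref{lem:rev} shows that reversal then leads to another instance of Definition \ref{def:pencil}.

\begin{lem}\label{lem:rev}
If $L_A$ and $L_D$ are strong, then $\rev_1\cL$ is the pencil of Definition \ref{def:pencil} for the dual pairs $(\rev_1K_i,\rev_{\rho_i}N_i)$, the pencils $\rev_1M_A,\dots,\rev_1M_D$, and the realization
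\[
\rev_{\rho_D+1}R=\rev_{\rho_D+1}D+(\rev_{\rho_A+1}C)(\rev_{\rho_A+1}A)^{-1}(\rev_{\rho_D+1}B).
\]
\end{lem}

\begin{proof}
At $\la_0\neq0$, the polynomial matrices $\rev_1K_i$ and $\rev_{\rho_i}N_i$ take values that are nonzero multiples of $K_i(1/\la_0)$ and $N_i(1/\la_0)$. At $0$, their rows are the leading coefficient vectors of the rows of $K_i$ and $N_i$. By Theorem \ref{thm:forney}, they have full row rank in $\F$. The required identities follow from $K_iN_i^T=0$, \eqref{eq:data} and \eqref{eq:R} on replacing $\la$ by $1/\la$ and multiplying by a power of $\la$.
\end{proof}

\begin{theo}[{\cite[Theorem 4.4]{PQ}}]\label{thm:infinity}
Let $R$ and $\cL$ be as in Definition \ref{def:pencil}, with $L_A$ and $L_D$ strong. If
\[
\begin{bmatrix}\rev_{\rho_A+1}A\\ \rev_{\rho_A+1}C\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\rev_{\rho_A+1}A&\rev_{\rho_D+1}B\end{bmatrix}
\]
have no eigenvalue at $0$, then $\cL$ is a linearization of $R$ at infinity of grade $\rho_D+1$.
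\end{theo}

\begin{proof}
Apply Theorem \ref{thm:main} with $\Omega=\{0\}$ to the data of Lemma \ref{lem:rev}.
\end{proof}

\section{An illustrative example}\label{sec:example}

Take $A=\la$, $B=\la+1$, $C=1$ and $D=0$, so that $R=(\la+1)/\la$. Let $K_A$ be empty, $N_A=1$, $K_D=\begin{bmatrix}-1&\la\end{bmatrix}$ and $N_D=\begin{bmatrix}\la&1\end{bmatrix}$. One choice of pencil is
\[
\cL=\left[\begin{array}{c|cc}\la&1&1\\ \hline -1&0&0\\0&-1&\la\end{array}\right],
\qquad\text{with}\qquad
\wh R=\begin{bmatrix}1/\la&1/\la\\-1&\la\end{bmatrix}.
\]
The obvious right inverse $\begin{bmatrix}-1&0\end{bmatrix}^T$ of $K_D$ produces the corner entry $-1/\la$, which has the defect described in Remark \ref{rem:why}. The proof of Theorem \ref{thm:main} asks instead for a solution of
\[
\begin{bmatrix}\la&1&1\\0&-1&\la\end{bmatrix}\begin{bmatrix}X\\W\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix},
\]
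such as $X=-1$ and $W=\begin{bmatrix}\la-1&1\end{bmatrix}^T$. Then $Y=1$, and we obtain the unimodular equivalence
\[
\wh R\begin{bmatrix}\la&\la-1\\1&1\end{bmatrix}
=\begin{bmatrix}1&1\\0&1\end{bmatrix}\begin{bmatrix}R&0\\0&1\end{bmatrix}.
\]

Now change $M_B$ to $\begin{bmatrix}1&0\end{bmatrix}$, so that $B=\la$ and $R=1$. The pencil is still minimal in $\F$, but $G(0)$ loses rank. Here $\wh R$ has a pole at $0$ and $\diag(R,1)$ has none, so $\cL$ is not a linearization in $\{0\}$. Thus minimality of $\cL$ cannot replace the hypothesis on $\begin{bmatrix}A&B\end{bmatrix}$.

\section{Recovery of eigenvectors, minimal bases and minimal indices}\label{sec:recovery}

In this section $R$, $\cL$ and $\wh R$ are as in Definition \ref{def:pencil}. We partition a left null vector of $\cL$ as $\begin{bmatrix}y^T&u^T&w^T\end{bmatrix}$, where $u$ has $p$ entries and $w$ has $s$ entries.

\subsection{Nullspaces and eigenvectors}

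The correspondences between nullspaces found in \cite[Section 6]{PQ} can be read off from \eqref{eq:equiv}. They need no minimality hypothesis.

\begin{prop}\label{prop:null}
The following maps are linear bijections:
\begin{align}
&\cN_r(R)\to\cN_r(\wh R)\to\cN_r(\cL),
&&u\mapsto N_D^Tu\mapsto\begin{bmatrix}-N_A^TA^{-1}Bu\\N_D^Tu\end{bmatrix},\label{eq:right}\\
&\cN_\ell(\cL)\to\cN_\ell(\wh R)\to\cN_\ell(R),
&&\begin{bmatrix}y^T&u^T&w^T\end{bmatrix}\mapsto\begin{bmatrix}u^T&w^T\end{bmatrix}\mapsto u^T.\label{eq:left}
\end{align}
The same holds for the nullspaces over $\F$ of $R(\la_0)$, $\wh R(\la_0)$ and $\cL(\la_0)$ if $\det A(\la_0)\ne0$.
\end{prop}

\begin{proof}
Choose $\la_0$ with $\det A(\la_0)\neq0$. The second part of Theorem \ref{thm:main} applies with $\Omega=\{\la_0\}$ and gives \eqref{eq:equiv} with $V$ invertible. The right null vectors of $\left[\begin{smallmatrix}R&Y\\0&I_s\end{smallmatrix}\right]$ are $\left[\begin{smallmatrix}u\\0\end{smallmatrix}\right]$ with $Ru=0$, and $V$ sends these to $N_D^Tu$. Its left null vectors, which are those of $\wh R$, are $\begin{bmatrix}u^T&-u^TY\end{bmatrix}$ with $u^TR=0$. This settles the maps between $R$ and $\wh R$.

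The maps between $\wh R$ and $\cL$ are bijective by \eqref{eq:schur} with $r=0$, applied to $\cL$ and to $\cL^T$. The upper block in \eqref{eq:right} comes from \eqref{eq:key}. Finally, all these matrices are defined at $\la_0$, and $L_A(\la_0)$ and $V(\la_0)$ are invertible, so the argument also applies to their values at $\la_0$.
\end{proof}

When $R$ is square and nonsingular, the last assertion recovers its right and left eigenvectors at any eigenvalue $\la_0$ with $\det A(\la_0)\neq0$.

\subsection{Recovery of minimal bases and minimal indices}

We work from the definition of minimal basis. Say that a linear bijection between two subspaces over $\F(\la)$ has \emph{shift} $c$ if it maps the polynomial vectors of the first onto those of the second and adds $c$ to their degrees (with $\deg0=-\infty$). Such a map matches the polynomial bases of the two subspaces and changes every sum of degrees by the same amount. Therefore it matches their minimal bases and adds $c$ to the minimal indices.

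Lemma \ref{lem:degree}, a special case of \cite[Main Theorem]{forney}, is our tool for computing shifts.

\begin{lem}\label{lem:degree}
Let $Q$ be a polynomial matrix of degree at most $d$ with full column rank in $\F$, whose coefficient of $\la^d$ also has full column rank. Then a rational vector $y$ is polynomial if and only if $Qy$ is, and in that case $\deg Qy=d+\deg y$.
\end{lem}

\begin{proof}
Lemma \ref{lem:bezout}, applied to $Q^T$ with $\Omega=\F$, gives a polynomial left inverse of $Q$. This proves the first claim. The second holds because the coefficient of $\la^d$ in $Q$ cannot annihilate the leading coefficient of a nonzero $y$.
\end{proof}

The next two results are \cite[Theorems 6.8 and 6.10]{PQ}.

\begin{theo}[Right minimal bases and indices]\label{thm:right}
Assume that $L_A$ and $L_D$ are strong and that
\[
\rank\begin{bmatrix}A(\la_0)\\C(\la_0)\end{bmatrix}=n\ \text{ for all }\la_0\in\F,
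\qquad
\rank\begin{bmatrix}\rev_{\rho_A+1}A(0)\\ \rev_{\rho_A+1}C(0)\end{bmatrix}=n.
\]
Then the maps \eqref{eq:right} and their inverses take minimal bases to minimal bases. The matrices $\cL$ and $\wh R$ have the same right minimal indices $\epsilon_i$, and those of $R$ are $\epsilon_i-\rho_D$.
\end{theo}

\begin{proof}
Apply Lemma \ref{lem:ranks}(a) to $\cL$ at each point of $\F$ and, using Lemma \ref{lem:rev}, to $\rev_1\cL$ at $0$. This shows that $H$ satisfies the hypotheses of Lemma \ref{lem:degree} with $d=1$. Write $\cL=\begin{bmatrix}H&H'\end{bmatrix}$. A right null vector $\left[\begin{smallmatrix}y\\x\end{smallmatrix}\right]$ of $\cL$ satisfies
\[
Hy=-H'x,
\]
and $H'$ is a pencil. So if $x$ is polynomial, then $y$ is polynomial and $\deg y\le\deg x$. Hence the second map in \eqref{eq:right} has shift $0$. The first has shift $\rho_D$, by Theorem \ref{thm:forney} and Lemma \ref{lem:degree} with $Q=N_D^T$.
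\end{proof}

\begin{theo}[Left minimal bases and indices]\label{thm:left}
Assume that $L_A$ and $L_D$ are strong and that
\[
\rank\begin{bmatrix}A(\la_0)&B(\la_0)\end{bmatrix}=n\ \text{ for all }\la_0\in\F,
\qquad
\rank\begin{bmatrix}\rev_{\rho_A+1}A(0)&\rev_{\rho_D+1}B(0)\end{bmatrix}=n.
\]
Then the maps \eqref{eq:left} and their inverses take minimal bases to minimal bases, and $\cL$, $\wh R$ and $R$ have the same left minimal indices.
\end{theo}

\begin{proof}
This time Lemmas \ref{lem:ranks}(b) and \ref{lem:rev} show that $G^T$ satisfies the hypotheses of Lemma \ref{lem:degree} with $d=1$. A left null vector $\begin{bmatrix}y^T&u^T&w^T\end{bmatrix}$ of $\cL$ satisfies
\[
\begin{bmatrix}y^T&w^T\end{bmatrix}G=u^T\begin{bmatrix}M_C&-M_D\end{bmatrix}.
\]
So if $u$ is polynomial, then $y$ and $w$ are polynomial of degree at most $\deg u$. Hence both maps in \eqref{eq:left} have shift $0$.
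\end{proof}

\section{Conclusions}\label{sec:conclusions}

For a realization that is minimal in $\Omega$, the linearization theorem of \cite{PQ} follows from two rank computations and one B\'ezout identity. This argument also exhibits the transformations, and it shows that their existence needs only the condition on $\begin{bmatrix}A&B\end{bmatrix}$. For strong block minimal basis pencils, the same rank computations give the results at infinity and on minimal bases, under the conditions stated in Theorems \ref{thm:infinity}, \ref{thm:right} and \ref{thm:left}. The general theory of \cite{local} is still what allows poles and zeros to be read from a linearization, but it is not needed to prove that $\cL$ is one.

\end{document}
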